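\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\indicator}[1]{\mathbf{1}\left[{#1}\right]}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The value of unlabeled data for neural networks, circuits and general classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
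\maketitle

\begin{abstract}
We prove that knowing the distribution of the unlabeled data is of little help
for learning neural networks. Consider fully connected ReLU networks with $L$
hidden layers of width $w$, in any input dimension. On \emph{every}
distribution, one supervised algorithm needs at most $O(L\log(wL))$ times as
many labels as the best algorithm that knows the distribution. This holds, with
a constant-factor loss in accuracy, for each fixed accuracy, and uniformly in
the accuracy if the distribution has no atoms. The proof determines the sample
complexity of every distribution up to the same factor, in terms of its atoms
and the affine subspaces that carry its mass.

For Boolean circuits that read $v$ of $n$ inputs, we show that the factor is
$\Theta(\log(2n/v))$. In particular, it is constant for unrestricted circuits.
Finally, we address a question of Golovnev, P\'al and Sz\"or\'enyi by proving
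that no first-order definable combinatorial dimension determines the factor for
general classes, even approximately.
\end{abstract}

\section{Introduction}
\label{section:introduction}

\citet{BLP08} conjectured that an algorithm which is told the distribution of
the unlabeled data saves at most a constant factor in labeled examples, whatever
the concept class and the distribution. \citet{DSS13} showed that no constant
works for all classes. Call the largest factor that can be saved on a class its
\emph{gap}. For constant accuracy, the gap is at most of the order of the
Vapnik-Chervonenkis (VC) dimension. \citet{GPS19} proved that the projections
over $\{0,1\}^n$ attain this bound, and that the class of all functions has
constant gap. They asked for the gap of richer classes, and for a parameter of
the class that determines it.

Our main result is about neural networks, where one might expect a large gap.
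Networks can compute projections, they are routinely trained with the help of
unlabeled data, and clusters or low-dimensional manifolds in the data are
believed to make them easier to learn. We prove that the gap is small. For ReLU
networks on $\R^n$ with $L$ hidden layers of width $w$, it is $O(L\log(wL))$,
independently of $n$. The bound through the VC dimension is larger by a factor
equal to the number of weights.

The reason is that very few distributions are easy. For a non-empty affine
subspace $V\subseteq\R^n$ let
$$
W(V) = w(\dim V+1) + w^2(L-1) \; ,
$$
and let $W(\emptyset)=0$. Up to a constant factor, $W(V)$ is the number of
weights of a network whose inputs lie in $V$. For a distribution $P$ define
\begin{equation}
\label{equation:D}
D_\epsilon(P) = \min \left\{ |Y| + W(V) ~:~ \text{$Y$ finite, $V$ affine or empty, $P(Y\cup V)\ge 1-\epsilon$} \right\} .
\end{equation}
Standard tools show that $O(L\log(wL)\,D_\epsilon(P)/\epsilon)$ labels suffice
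without knowing $P$. We prove a converse for algorithms that know $P$. Up to a
constant factor in $\epsilon$, they need $\Omega(D_\epsilon(P)/\epsilon)$ labels
if $P$ has no atoms, and $\Omega(\epsilon D_\epsilon(P))$ labels in general. For
example, every distribution that gives zero mass to all hyperplanes requires
$\Omega(W(\R^n)/\epsilon)$ labels. This is so even if it lives on a known curve
or in two tiny clusters. As in the usual VC theory of networks, the weights are
arbitrary real numbers. Hence any larger saving must come from a further
assumption, such as a bound on the weights or a link between the target and the
distribution.

For Boolean circuits we find the exact order of the gap. If a circuit may read
any $v$ of the $n$ inputs, the gap is $\Theta(\log(2n/v))$ for every bound on
the circuit size above a constant times $v$. Thus unlabeled data pay for the
selection of features and for nothing else. The two examples of \citet{GPS19}
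correspond to the two ends of this family. The same method removes the factor
$L$ for networks with at most $wL$ Boolean inputs.

In contrast, no combinatorial dimension of the usual kind predicts the gap of an
arbitrary class. We construct finite classes of VC dimension at most $d+1$ and
gap $\Omega(d)$ which converge, in the sense of first-order logic, to a class of
gap at most $4$. Consequently, for every $d$ and every $r$, there are two finite
classes of VC dimension at most $d+1$ that have the same restrictions to $r$
points, and whose gaps are $\Omega(d)$ and at most $4$.

Section~\ref{section:related-work} discusses earlier work, and
Section~\ref{section:preliminaries} contains definitions and basic tools.
Sections~\ref{section:networks}, \ref{section:circuits}
and~\ref{section:paving} prove the three results.
Appendix~\ref{section:forster} proves the version of Forster's transform that we
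need.

\section{Related work}
\label{section:related-work}

\citet{BI91} related learning under a fixed distribution to covering numbers.
\citet{DKRZ94} showed that small covers do not suffice when the distribution is
unknown, and the separations of \citet{DSS13} and \citet{GPS19} descend from
their example. On the other side, \citet{BLP08} proved their conjecture for
basic classes on the real line under smooth distributions. \citet{DS11} obtained
guarantees for most distributions with respect to a prior. \citet{DP26a,DP26b}
obtain guarantees for all distributions with a quadratic loss in sample size, by
competing only with error bounds that can be certified from unlabeled data. We
compete with the unrestricted optimum on every distribution.

Lower bounds for a known distribution are available for halfspaces under uniform
and log-concave distributions \citep{Long95,BL13}. For networks, it is known
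that points in general position can be memorized with about as many weights as
points \citep{Baum88,BELM20}. Such results give no lower bound for an algorithm
that knows the distribution. Indeed, under the distributions of \citet{GPS19},
samples of size $\Omega(\log n)$ are typically shattered and yet $O(1)$ labels
suffice. We are not aware of an earlier nearly tight lower bound for networks
that applies to every distribution.

Our proof borrows the four-unit gadget of \citet{BELM20} and the radial
isotropic position of \citet{Barthe98} and \citet{Forster02}. \citet{DKT21}
decompose a distribution into parts that admit such a position. The new step
here is Lemma~\ref{lemma:wedge}, which finds large parts of this kind that four
units can isolate.

Impossibility results for dimensions are known for other learning problems
\citep{BHMSY19,LB23}. Ours concerns binary classes of bounded VC dimension. It
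is modeled on the graphs of large girth and large chromatic number of
\citet{Erdos59}, and it uses a sparsity condition of the type studied by
\citet{SS88} and \citet{Hrushovski93}.

\section{Preliminaries}
\label{section:preliminaries}

The domain $\X$ is either countable or $\R^n$ with its Borel sets. We identify a
concept $c:\X\to\{0,1\}$ with the set $c^{-1}(1)$. We write $C|_Y$ for the
restriction of a class $C$ to $Y\subseteq\X$, and
$d_P(f,g)=\Pr_{X\sim P}[f(X)\ne g(X)]$. An \emph{$\epsilon$-cover} of $C$ is a
set of functions such that every concept is within distance $\epsilon$ of one of
them.

Algorithms may be randomized and improper. Let $m(A,C,P,\epsilon)$ be the least
$m\ge1$ such that, for every target $c\in C$ and every sample size at least $m$,
the output of the algorithm $A$ on an i.i.d.\ sample from $P$ labeled by $c$ has
expected distance at most $\epsilon$ from $c$. Define
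$$
m^*(C,P,\epsilon)=\min_A m(A,C,P,\epsilon) \; , \qquad
\gap(C,\epsilon,\epsilon')=\inf_A\,\sup_P\,\frac{m(A,C,P,\epsilon')}{m^*(C,P,\epsilon)} \; .
$$
The algorithm may depend on $P$ in the first definition but not in the second.
The results of \citet{GPS19} also compare two different accuracies. They use a
confidence parameter in place of the expected error. For constant parameters,
Markov's inequality translates between the two conventions. Constants in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

We need two standard upper bounds and two simple tools for lower bounds.

\begin{proposition}[One-inclusion algorithm]
\label{proposition:oig}
For every $Y\subseteq\X$, the expected error of the one-inclusion algorithm for
$C$ on $m$ examples is at most $P(\X\setminus Y)+\VC(C|_Y)/(m+1)$. The algorithm
never errs on a point of its sample.
\end{proposition}

\begin{proof}
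The algorithm is consistent, and on any sequence $S$ of $m+1$ points it makes at
most $\VC(C|_S)$ leave-one-out mistakes \citep{HLW94}. Take expectations in
$\VC(C|_S)\le |S\setminus Y|+\VC(C|_Y)$.
\end{proof}

\begin{proposition}[Validation]
\label{proposition:validation}
Among $N$ fixed functions, choose one with the fewest mistakes on $m$ examples.
Its expected error exceeds the least error of the $N$ functions by at most
$\sqrt{\ln N/(2m)}$.
\end{proposition}

\begin{proof}
The excess is at most the expected maximum, over the $N$ functions, of the true
error minus the empirical error. Hoeffding's lemma gives the bound.
\end{proof}

\begin{proposition}[Unseen points]
\label{proposition:unseen}
Let $m\ge m^*(C,P,\epsilon)$, and let $X,X_1,\dots,X_m$ be i.i.d.\ from $P$.
\begin{enumerate}
\item[(a)] If two concepts are at distance $\rho$, then $\rho(1-\rho)^m\le2\epsilon$.
\item[(b)] If $C$ contains all subsets of a finite set $Y$, then
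$\sum_{x\in Y}P(x)(1-P(x))^m\le2\epsilon$.
\item[(c)] Let $\pi$ be a map on a finite domain $\X$. Let
$\phi:\pi(\X)\to\{1,\dots,\kappa\}$ be a random map under which any two distinct
points collide with probability at most $1/\kappa$. Suppose that $C$ always
contains $g\circ\phi\circ\pi$ for all $g:\{1,\dots,\kappa\}\to\{0,1\}$. Then
$$
\Pr\left[\pi(X)\notin\{\pi(X_1),\dots,\pi(X_m)\}\right]\le2\epsilon+m/\kappa \; .
$$
\end{enumerate}
\end{proposition}

\begin{proof}
Choose the target at random: one of the two concepts in (a), a uniform subset of
$Y$ in (b), and $g\circ\phi\circ\pi$ with uniform $g$ in (c). Consider the
following event. In (a), $X$ is the only one of the $m+1$ points on which the
two concepts differ. In (b), $X$ is a point of $Y$ outside the sample. In (c),
$\phi(\pi(X))$ differs from all $\phi(\pi(X_i))$. On this event the label of $X$
is a fair coin independent of the other labels, so the event has probability at
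most $2\epsilon$. In (c), collisions account for at most another $m/\kappa$.
\end{proof}

A \emph{limit concept} of $C$ is a pointwise limit of a sequence of concepts.
The next proposition localizes the lower bound of \citet{BI91}.

\begin{proposition}[Local cover]
\label{proposition:local-cover}
Let $m=m^*(C,P,\epsilon)$ and $Z\subseteq\X$. The limit concepts that vanish
outside $Z$ have an $8\epsilon$-cover consisting of at most $2^{4mP(Z)+1}$ limit
concepts.
\end{proposition}

\begin{proof}
Replacing the target $c$ by $c'$ changes the expected error of an algorithm by
at most $(m+1)d_P(c,c')$. So the optimal algorithm has expected error at most
$\epsilon$ on limit concepts too.

Take finitely many limit concepts that vanish outside $Z$ and have pairwise
distances greater than $8\epsilon$. For each of them, Markov's inequality shows
that with probability at least $1/2$ the error is at most $4\epsilon$ and at
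most $4mP(Z)$ sample points lie in $Z$. Fix sample points and coin tosses for
which this holds for at least half of the family. These concepts label the
sample differently, since otherwise two of them would be within $4\epsilon$ of
the same output. Hence the family has at most $2\cdot2^{4mP(Z)}$ members. A
maximal family is a cover.
\end{proof}

\section{Neural networks}
\label{section:networks}

Fix $n\ge1$, $w\ge4$ and $L\ge1$. In this section, $C$ is the class of concepts
$\indicator{f(x)>0}$ on $\R^n$, where $f$ is computed by a fully connected
network with $L$ hidden layers of $w$ units. The activation is
$\sigma(z)=\max\{z,0\}$, the output is affine, and the weights and biases are
arbitrary. Since $\sigma(f)>0$ exactly when $f>0$, the class $C$ contains the
class with one hidden layer. We use two published facts.

\begin{enumerate}
\item[(F1)] A ReLU architecture with $W$ parameters, $U$ units and $L$ hidden
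layers has VC dimension $O(WL\log U)$ \citep{BHLM19}.
\item[(F2)] For $L\ge2$, our architecture with one input computes on $[0,1]$
every continuous piecewise linear function with at most $b$ breakpoints, for
some $b\ge4$ with $b=\Omega(w^2L)$ \citep[Theorem 3.1]{DDFHP22}.
\end{enumerate}

Recall the quantity $D_\epsilon(P)$ from \eqref{equation:D}.

\begin{proposition}[Upper bound for an unknown distribution]
\label{proposition:network-upper}
For every $P$ and every $\epsilon\in(0,1)$, the one-inclusion algorithm $A$
satisfies $m(A,C,P,2\epsilon)=O\left(L\log(wL)\,D_\epsilon(P)/\epsilon\right)$.
\end{proposition}

\begin{proof}
Let $Y$ and $V$ attain the minimum in \eqref{equation:D}. A network restricted
to a non-empty $V$ is a network with $\dim V$ inputs. By (F1),
$\VC(C|_{Y\cup V})\le|Y|+O(W(V)L\log(wL))$. Apply
Proposition~\ref{proposition:oig}.
\end{proof}

By the bound of \citet{BEHW89}, any algorithm that outputs a consistent network
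has the same guarantee with an additional factor $\log(2/\epsilon)$. The main
theorem is the converse.

\begin{theorem}[Lower bound for every known distribution]
\label{theorem:network-lower}
For every distribution $P$ on $\R^n$ and every $\epsilon\in(0,\frac1{145})$,
$$
m^*(C,P,\epsilon)=\Omega\left(\epsilon\, D_{145\epsilon}(P)\right) .
$$
If $P$ has no atoms, then
$m^*(C,P,\epsilon)=\Omega\left(D_{145\epsilon}(P)/\epsilon\right)$.
\end{theorem}

Together with Proposition~\ref{proposition:network-upper}, applied with accuracy
$145\epsilon$, this bounds the gap.

\begin{corollary}[Gap of networks]
\label{corollary:network-gap}
For every $\epsilon\in(0,\frac1{145})$,
$$
\gap(C,\epsilon,290\epsilon)=O\left(L\log(wL)/\epsilon^2\right) .
$$
Moreover, for every $P$ without atoms, the one-inclusion algorithm $A$ satisfies
$$
m(A,C,P,290\epsilon)\le O(L\log(wL))\cdot m^*(C,P,\epsilon) \; .
$$
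\end{corollary}

We first outline the proof of the theorem. Apart from its heavy atoms, we split
the distribution into $\lfloor w/4\rfloor$ wedges and a subspace. In each wedge
the mass is spread over many linear directions, and one network can place an
arbitrary halfspace on each wedge. The resulting concepts have no small cover.
So if $P$ is easy, the wedges must be light. The subspace then carries almost
all of the remaining mass, and the construction forces its dimension to be
small.

Let $B$ be a finite set with positive weights $\mu$. We call a map
$\Phi:B\to\R^N$ \emph{$\lambda$-spread} if
$$
\mu\{x\in B~:~\Phi(x)\in U\}\le\lambda\dim U \qquad \text{for every linear subspace $U\subseteq\R^N$.}
$$

\begin{lemma}[Large cover]
\label{lemma:large-cover}
Let $\Phi$ be $\lambda$-spread and let $\rho=\mu(B)>0$. Let $\cH$ be a finite set
of functions on $B$. Suppose that for almost every $\beta\in\R^N$, some
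$h\in\cH$ differs from $x\mapsto\indicator{\ip{\beta}{\Phi(x)}>0}$ on a set of
weight at most $\rho/16$. Then $\ln|\cH|\ge\rho/(64\lambda)$.
\end{lemma}

\begin{proof}
Use the labels $\pm1$. By Lemma~\ref{lemma:forster} in
Appendix~\ref{section:forster}, there is a positive definite matrix $T$ such
that the unit vectors $z_x=T\Phi(x)/\|T\Phi(x)\|$ satisfy
$\sum_x\mu(x)z_xz_x^\top\preceq2\lambda I$. For $h\in\cH$ let
$b_h=\sum_x\mu(x)h(x)z_x$. The Cauchy-Schwarz inequality gives
$\|b_h\|^2\le2\lambda\rho$. Hence a standard Gaussian vector $\xi$ satisfies
$$
\Exp\max_{h\in\cH}\ip{\xi}{b_h}\le\sqrt{4\lambda\rho\ln|\cH|} \; .
$$
Now apply the assumption to $\beta=T\xi$. Almost surely, some $h$ agrees with
the sign of $\ip{\xi}{z_x}$ outside a set of weight at most $\rho/16$. For this
$h$,
$$
\ip{\xi}{b_h}\ge\sum_x\mu(x)|\ip{\xi}{z_x}|-2\sqrt{\rho/16}\,\Big(\sum_x\mu(x)\ip{\xi}{z_x}^2\Big)^{1/2} .
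$$
The right side has expectation at least $(\sqrt{2/\pi}-1/2)\rho\ge\rho/4$.
Comparing the two bounds proves the lemma.
\end{proof}

From now on we identify $x\in\R^n$ with $(x,1)\in\R^{n+1}$, so that affine
functions become linear forms. A weighted subset of $\R^n$ is $\lambda$-spread
if this embedding is. A \emph{wedge} in a finite set $E\subseteq\R^n$ is a set
$\{x\in E:u(x)u'(x)<0\}$, where $u$ and $u'$ are linear forms with no zero in
$E$.

\begin{lemma}[Spread wedge]
\label{lemma:wedge}
Let $E\subseteq\R^n$ be a finite set with weights $\mu(x)\in(0,\tau]$. There are
a $2\tau$-spread wedge $B$ in $E$ and a linear subspace $F\subseteq\R^{n+1}$
such that
$$
E\setminus B\subseteq F \qquad \text{and} \qquad \mu(B)\ge\tau\dim F \; .
$$
\end{lemma}

\begin{proof}
For each subspace $F$ fix a linear form $g_F$ that vanishes on $F$ and at no
point of $E\setminus F$. The intersection of a wedge with $F$ is again a wedge,
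as one sees by adding a large multiple of $g_F$ to both forms.

Call a pair $(B_0,F)$ \emph{good} if $B_0$ is a $2\tau$-spread wedge,
$B_0\subseteq F$, and $\mu(B_0)\ge\tau\dim F$. The pair $(\emptyset,\{0\})$ is
good. Take a good pair with $\dim F$ as large as possible. We show that
$B=B_0\cup(E\setminus F)$ is a $2\tau$-spread wedge, which proves the lemma.

Let $u,u'$ define $B_0$ and put $g=g_F$. The vectors $x/g(x)$ for
$x\in E\setminus F$ are distinct, because no two points of $E$ are parallel in
$\R^{n+1}$. After a small perturbation of $u'$, which does not change $B_0$, the
ratios $u'(x)/g(x)$ are distinct as well. Consider the forms $u+ag$ and
$u'+a'g$. For large $a=a'$ they define $B_0$. As $a'$ decreases to $-\infty$,
nothing changes in $F$, and the points of $E\setminus F$ enter the wedge one at
a time. Let $E_i$ consist of the first $i$ points that enter. Then every
$B_0\cup E_i$ is a wedge, and in particular so is $B$.

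Suppose that a set $G\subseteq E\setminus F$ satisfies
\begin{equation}
\label{equation:relative}
\mu(G\cap U)\le2\tau(\dim U-\dim F) \qquad \text{for all subspaces $U\supseteq F$.}
\end{equation}
Then $B_0\cup G$ is $2\tau$-spread, since for every subspace $U$,
$$
\mu((B_0\cup G)\cap U)\le2\tau\dim(U\cap F)+2\tau(\dim(U+F)-\dim F)=2\tau\dim U \; .
$$

It remains to check \eqref{equation:relative} for $G=E\setminus F$. If it fails,
there is a least $i$ for which some subspace $F'\supseteq F$ satisfies
$$
\mu(E_i\cap F')>\tau(\dim F'-\dim F) \; .
$$
Clearly $F'\ne F$. Since $i$ is least and the $i$-th point weighs at most
$\tau$, the set $E_i$ satisfies \eqref{equation:relative}. Thus
$(B_0\cup E_i)\cap F'$ is a $2\tau$-spread wedge, and its weight is at least
$\tau\dim F'$. It forms a good pair with $F'$, contrary to the choice of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:network-lower}]
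Let $m=m^*(C,P,\epsilon)$. We prove both statements together. We put
$\tau=\epsilon/(4m)$ for the first statement and $\tau=1/(512m)$ for the second,
which we call the atomless case.

In the atomless case, two independent points from $P$ are almost surely
distinct. By Fubini's theorem, almost every one-dimensional projection of $P$
has no atoms. Hence some halfspace has mass exactly $4\epsilon$. Comparing it
with the empty concept, Proposition~\ref{proposition:unseen}(a) gives
$1-4\epsilon m\le1/2$, that is,
\begin{equation}
\label{equation:atomless}
1\le8\epsilon m \; .
\end{equation}

\emph{Step 1: Discretization.}
Consider the following sets: symmetric differences of two concepts, unions of at
most $w$ sets of the form $\{uu'\le0\}$, and unions of an affine subspace
(possibly empty) with at most $1/\tau$ points. They are semialgebraic of bounded
complexity, so they form a family of finite VC dimension. By uniform
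convergence, there is an empirical distribution $Q$ of at least $1/\tau$ points
drawn from $P$ that agrees with $P$ to within $\epsilon$ on all these sets. In
particular $|d_P-d_Q|\le\epsilon$ on concepts, and hence on limit concepts.

Let $Y$ be the set of points with $Q(x)>\tau$, so that $|Y|\le1/\tau$. Let $E$
be the rest of the support of $Q$, with the weights $\mu=Q$. In the atomless
case we may assume that the drawn points are distinct, and so $Y=\emptyset$.

\emph{Step 2: Programmable sets are light.}
Call $B\subseteq E$ \emph{programmable} if there are a $2\tau$-spread map $\Phi$
on $B$ and a union $Z$ of at most $w$ sets $\{uu'\le0\}$ with two properties.
First, $Z\cap E=B$. Second, for almost every $\beta$, some limit concept equals
$\indicator{\ip{\beta}{\Phi(x)}>0}$ on $B$ and vanishes outside $Z$. We claim
that
\begin{equation}
\label{equation:light}
Q(B)<144\epsilon \qquad \text{for every programmable $B$.}
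\end{equation}

Suppose that $\rho=Q(B)\ge144\epsilon$. The cover from
Proposition~\ref{proposition:local-cover} has radius at most
$9\epsilon\le\rho/16$ under $Q$. Lemma~\ref{lemma:large-cover} gives
$$
\frac{\rho}{128\tau}\le(4mP(Z)+1)\ln2 \; .
$$
For $\tau=\epsilon/(4m)$, the left side is greater than $4m$ and the right side
is at most $5m\ln2<4m$. In the atomless case the left side is $4m\rho$, and
$P(Z)\le Q(Z)+\epsilon=\rho+\epsilon$. By \eqref{equation:atomless}, the right
side is then at most $(4\rho+12\epsilon)m\ln2<3m\rho$. Both cases are
contradictory, which proves \eqref{equation:light}.

\emph{Step 3: The first layer.}
Let $k=\lfloor w/4\rfloor$. For $j=1,\dots,k$, apply Lemma~\ref{lemma:wedge} to
$E\setminus(B_1\cup\dots\cup B_{j-1})$. This gives a wedge $B_j$ in that set,
forms $u_j,u_j'$ that define it, and a subspace $F_j$. Put $B=\bigcup_jB_j$ and
$F=\bigcap_jF_j$. Then
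\begin{equation}
\label{equation:decomposition}
E\setminus B\subseteq F \qquad \text{and} \qquad Q(B)\ge k\tau\dim F \; .
\end{equation}

We show that $B$ is programmable. Let $Z=\bigcup_j\{u_ju_j'\le0\}$. A point of
$E\setminus B$ has $u_ju_j'>0$ for all $j$, so $Z\cap E=B$. Let
$\omega_j=\indicator{u_j>0}-\indicator{u_j'>0}$. This function is $\pm1$ on
$B_j$, and it is zero where $u_ju_j'>0$. For $x\in B_j$, let
$\Phi(x)\in(\R^{n+1})^k$ have $\omega_j(x)\,x$ as its $j$-th block and zero in
the other blocks. The intersections of a subspace $U$ with the $k$ blocks have
total dimension at most $\dim U$. Since each $B_j$ is $2\tau$-spread, so is
$\Phi$.

View $\beta=(\beta_1,\dots,\beta_k)$ as a tuple of linear forms. For $t>0$,
consider the network with one hidden layer of $4k\le w$ units
$$
f_t=\sum_{j=1}^k t^{-j}\Big[\sigma(tu_j+\beta_j)-\sigma(tu_j)-\sigma(tu_j'+\beta_j)+\sigma(tu_j')\Big] \; .
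$$
At any fixed point $x$, the $j$-th bracket does not depend on $t$ once $t$ is
large. If $u_j(x)u_j'(x)\ne0$, its final value is $\omega_j(x)\beta_j(x)$.
Therefore $\indicator{f_t>0}$ converges pointwise as $t\to\infty$, and the limit
vanishes outside $Z$. At a point $x\in B_j$, the first $j-1$ brackets are
eventually zero and the $j$-th is $\ip{\beta}{\Phi(x)}$. For almost every
$\beta$ this number is non-zero at all points of $B$, and then it determines the
sign of $f_t(x)$ for large $t$. So $B$ is programmable.

Let $V=\{x\in\R^n:(x,1)\in F\}$. By \eqref{equation:light} and
\eqref{equation:decomposition}, $Q(Y\cup V)>1-144\epsilon$, and hence
$P(Y\cup V)\ge1-145\epsilon$. Moreover, if $V\ne\emptyset$, then
\begin{equation}
\label{equation:first-layer}
w(\dim V+1)\le7k\dim F=O(\epsilon/\tau) \; .
\end{equation}

\emph{Step 4: The other layers.}
Suppose that $L\ge2$. The union of $\kappa$ disjoint bounded open intervals is
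the set on which a sum of $\kappa$ hat functions is positive, and this sum has
at most $3\kappa$ breakpoints. Apply (F2) on larger and larger intervals. It
follows that, for some $\kappa=\Omega(w^2L)$ with $\kappa\ge1$, the preimage
under a linear form of any union of at most $\kappa$ such intervals is a limit
concept.

Order $E$ by a linear form that is injective on it. Cut $E$ into consecutive
groups of weight in $[\tau,2\tau]$, except that the last group may be lighter.
Let $B'$ be the union of the first $\kappa$ groups, or of all groups if there
are fewer. Map the $i$-th group to the $i$-th standard basis vector. This map is
$2\tau$-spread. Enclosing the groups in disjoint open slabs shows that $B'$ is
programmable, with $Z$ a single closed slab. Thus $Q(B')<144\epsilon$.

If $B'=E$, then $P(Y)\ge1-145\epsilon$, and we replace $V$ by $\emptyset$.
Otherwise $\kappa\tau\le Q(B')$, so $w^2L=O(\epsilon/\tau)$.

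\emph{Step 5: Conclusion.}
By \eqref{equation:first-layer} and Step 4, we have $W(V)=O(\epsilon/\tau)$ in
all cases. Hence $D_{145\epsilon}(P)\le|Y|+O(\epsilon/\tau)$. This is
$O(m/\epsilon)$ in general, and $O(\epsilon m)$ in the atomless case.
\end{proof}

\section{Circuits}
\label{section:circuits}

Let $C_{n,v,s}$ be the class of functions on $\{0,1\}^n$ computed by circuits
that have at most $s$ gates of fan-in two and read at most $v$ of the inputs.
For $v=1$ it consists of the projections, their negations and the constants. For
$v=n$ it is the class of all circuits of size $s$, which for large $s$ is the
class of all functions.

\begin{theorem}[Gap of circuits]
\label{theorem:circuits}
There is an absolute constant $s_0$ such that for all $1\le v\le n$, all
$s\ge s_0v$ and all $\epsilon\in(0,\frac1{100})$,
$$
\gap(C_{n,v,s},\epsilon,10\epsilon)=\Theta(\log(2n/v)) \; .
$$
The implied constants depend only on $\epsilon$.
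\end{theorem}

The upper bound rests on hashing. A circuit can hash any $v$ inputs into a
table, so under an easy distribution any $v$ inputs take only a few typical
values. The lower bound uses $v$ copies of the construction of \citet{GPS19}.

\begin{proof}
Write $C=C_{n,v,s}$ and $\ell=\log(2n/v)$. In this proof constants may depend on
$\epsilon$.

\emph{Upper bound.}
There are pairwise independent hash functions on $\{0,1\}^v$ with circuits of
size $O(v)$ \citep{IKOS08}, and every function of $b$ bits has a circuit of size
$O(2^b/b)$ \citep{Lupanov58}. So, if $s_0$ is large enough,
Proposition~\ref{proposition:unseen}(c) applies to the restriction $\pi$ to any
set of at most $v$ coordinates, with $\kappa=\Theta(\min\{2^v,s\log s\})$.
Counting circuits gives $\log|C|\le v\log(en/v)+O(\kappa)=O(\kappa\ell)$.

For each $k\ge1$ we give an algorithm that uses $O(k\ell)$ examples and has
expected error at most $10\epsilon$ whenever $m^*(C,P,\epsilon)\le k$. The final
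algorithm runs the one with the largest $k$ that its sample permits. If
$k>\epsilon\kappa$, then $\VC(C)=O(k\ell)$ and Proposition~\ref{proposition:oig}
suffices.

Let $k\le\epsilon\kappa$ and $r=\min\{k,v\}$. Partition the coordinates into at
most $3nr/v$ blocks of size at most $\lfloor v/r\rfloor$. Let $\cJ$ be the
family of unions of $r$ blocks. Then $\ln|\cJ|=O(k\ell)$, and every set of at
most $r$ coordinates lies in a member of $\cJ$. Draw $k$ examples. For
$J\in\cJ$, let $h_J(x)$ be the label of the first example that agrees with $x$
on $J$, or $0$ if there is none. Select one of the functions $h_J$ using
$O(k\ell)$ fresh examples. By Proposition~\ref{proposition:validation}, it is
enough to find $J$ for which $h_J$ has expected error at most $9\epsilon$.

Let the target $c$ read the coordinates in $J_0$. By
Proposition~\ref{proposition:unseen}(c), some set of at most $k$ patterns on
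$J_0$ has total probability at least $1-3\epsilon$. These patterns are
distinguished from each other by a set $I\subseteq J_0$ of at most $r$
coordinates. Hence $d_P(c,c')\le3\epsilon$ for a function $c'$ that depends only
on $I$. Take $J\in\cJ$ with $I\subseteq J$.

If $h_J$ errs at a test point $X$, then no example agrees with $X$ on $J$, or
$c(X)\ne c'(X)$, or the first agreeing example $X'$ has $c(X')\ne c'(X')$. The
first two events have probability at most $3\epsilon$ each. So does the third,
because $X$ and $X'$ have the same distribution given the restrictions of all
the points to $J$.

\emph{Lower bound.}
Put $b=\lfloor n/v\rfloor$ and $p=\epsilon/2$. Let $j$ be the largest integer
with $bp^{j+1}\ge2$. If $j<1$, then $\ell=O(1)$, and a point mass shows that the
gap is at least $1$. So assume $j\ge1$, in which case $j=\Omega(\ell)$.

Take $v$ disjoint groups of $b$ coordinates, and mark one coordinate in each
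group. The distribution $P$ picks a group uniformly. Independently, it sets the
marked coordinate of that group to $1$ with probability $1/2$ and each other
coordinate of the group to $1$ with probability $p$. All remaining coordinates
are $0$. With probability at least $1-p$, all unmarked coordinates read by a
given concept are $0$. So the functions of the marked coordinates form a
$p$-cover. On the support of $P$ there are $2^{v+1}$ such functions, and
Proposition~\ref{proposition:validation} gives $m^*(C,P,\epsilon)=O(v)$.

Now choose the marks uniformly at random, and let the target be their
disjunction. Give an algorithm at most $vj/2$ examples, and tell it the groups
of the examples and of the test point. With probability at least $1/2$, the
group of the test point has at most $j$ examples. Condition on such a choice of
groups and on the labels of the examples.

Let $K$ be the set of coordinates in this group that agree with the labels on
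all its examples. Given the sample, the mark is uniform in $K$. The variable
$|K|-1$ is binomial with $b-1$ trials and success probability at least $p^j$, so
$\Exp[1/|K|]\le1/(bp^j)$. The label of the test point $z$ is a fair coin. Given
the sample and the label $1$ or $0$, the density of $z$ with respect to the
$p$-biased product distribution on the group is, respectively,
$$
\frac1{|K|}\sum_{i\in K}\frac{z[i]}p \qquad \text{or} \qquad \frac1{|K|}\sum_{i\in K}\frac{1-z[i]}{1-p} \; .
$$
The difference of these densities has second moment $1/(|K|p(1-p))$. Hence the
expected total variation distance between the two distributions is at most
$\frac12(bp^{j+1}(1-p))^{-1/2}\le\frac12$, and the algorithm errs with
conditional probability at least $1/4$. For some choice of the marks, its
expected error is therefore at least $1/8>10\epsilon$. So it needs $\Omega(vj)$
examples.
\end{proof}

Hashing also applies to deep networks.

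\begin{corollary}[Networks with Boolean inputs]
\label{corollary:boolean}
Let $C$ be the class of Section~\ref{section:networks}, restricted to
$\{0,1\}^n$. If $n\le wL$ and $w$ exceeds an absolute constant, then
$\gap(C,\epsilon,290\epsilon)=O(\log(wL)/\epsilon^2)$ for all
$\epsilon\in(0,\frac1{145})$.
\end{corollary}

\begin{proof}
By Corollary~\ref{corollary:network-gap}, we may assume that $L$ also exceeds a
large constant. Every function $\{0,\dots,a^2b^2-1\}\to\{0,1\}$ is computed by a
ReLU network of width $O(a)$ and depth $O(b)$ \citep{LSYZ21}. So half of the
layers can compute any Boolean function on $\{0,\dots,\kappa-1\}$, for some
$\kappa=\Omega(w^2L^2)$.

Let $\phi(x)=\sum_i\alpha_ix[i]\bmod\kappa$, where the $\alpha_i$ are
independent and uniform in $\{0,\dots,\kappa-1\}$. Distinct points collide with
probability $1/\kappa$. On the integers in $[0,n\kappa]$, reduction modulo
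$\kappa$ agrees with a continuous piecewise linear function with at most $2n$
breakpoints. By (F2), the other half of the layers can compute $\phi$.

Let $k=m^*(C,P,\epsilon)$. If $k\le\epsilon\kappa$, then by
Proposition~\ref{proposition:unseen}(c) the one-inclusion algorithm has error at
most $3\epsilon$ on $k$ or more examples. Otherwise, (F1) shows that it needs at
most $\VC(C)/\epsilon=O(k\log(wL)/\epsilon^2)$ examples.
\end{proof}

\section{Paving classes}
\label{section:paving}

We regard a concept class as a structure with two sorts, points and concepts,
and with the relations of membership and equality. A \emph{first-order
dimension} is a parameter $\Delta(C)\in\{0,1,\dots,\infty\}$ such that, for each
integer $j$, the statement $\Delta(C)\ge j$ is expressed by a first-order
sentence. Examples are the VC dimension, the dual VC dimension, the Littlestone
dimension, the star number and the teaching dimension. We do not require
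$\Delta$ to be monotone in $C$.

\begin{theorem}[Indistinguishable classes]
\label{theorem:indistinguishable}
For every even $d\ge6$ there are finite classes $C_1,C_2,\dots$ and a countable
class $C_\infty$, all of VC dimension at most $d+1$, with the following
properties.
\begin{enumerate}
\item[(a)] For all $\epsilon,\epsilon'\in(0,\frac12)$ and all sufficiently large $i$,
$\gap(C_i,\epsilon,\epsilon')\ge(d/2-1)/\lceil\log_2(1/\epsilon)\rceil$.
\item[(b)] If $C$ is $C_\infty$ or one of its restrictions, then
$\gap(C,\epsilon,10\epsilon)\le4$ for all $\epsilon>0$.
\item[(c)] Every first-order sentence that holds in $C_\infty$ holds in $C_i$
for all sufficiently large $i$.
\end{enumerate}
\end{theorem}

\begin{corollary}[No dimension]
\label{corollary:no-dimension}
Fix $\epsilon\in(0,\frac1{20})$. There is no first-order dimension $\Delta$ such
that, on every family of countable classes of finite VC dimension, $\Delta$ is
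bounded if and only if $\gap(\cdot,\epsilon,10\epsilon)$ is bounded. Moreover,
for every even $d\ge6$ and every $r$, there are two finite classes of VC
dimension at most $d+1$ that have the same $r$-point restrictions up to
isomorphism, and whose gaps are $\Omega(d/\log(1/\epsilon))$ and at most $4$.
\end{corollary}

\begin{proof}
By (b), such a dimension would be bounded on the classes $C_\infty$ as $d$
varies. By (c), it would take the same values on the classes $C_i$ with large
$i$. Their gaps are unbounded by (a).

There are finitely many isomorphism types of $r$-point restrictions, and the
occurrence of each type is a first-order statement. So $C_\infty$ and $C_i$ have
the same types for large $i$. Restrict $C_\infty$ to a finite set that contains
one occurrence of each.
\end{proof}

Borrowing a term from matroid theory, we call a class \emph{$d$-paving} if it
consists of all sets of at most $d$ points and a family $\cS$ of larger sets,
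any two of which share at most $d$ points. Its VC dimension is at most $d+1$,
since $d+1$ positive points determine the concept. An \emph{owner map} assigns
to each point $x$ a set $o(x)$, in such a way that each $S\in\cS$ has at most
$d$ points $x$ with $o(x)\ne S$. Both notions pass to restrictions.

An owner map lets the algorithm guess the target from one positive example. We
will see that a random paving class has owner maps on small sets of points,
while as a whole it is too large for any such guess.

\begin{lemma}[Owners give a constant gap]
\label{lemma:owner}
If a $d$-paving class $C$ on a countable domain has an owner map, then
$\gap(C,\epsilon,10\epsilon)\le4$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Split the sample into four parts of size $m$, discarding at most three examples.
Let $U$ be the set of positive points in the first part. If $|U|>d$, output the
unique concept that contains $U$. Otherwise, let $x$ be the first positive
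example outside $U$ in the second and third parts. If $x$ exists and $o(x)$
contains no negative example of the fourth part, output $U\cup o(x)$. In all
other cases output $U$.

Assume $m\ge m^*(C,P,\epsilon)$ and fix a target $c$. We show that the expected
error is at most $10\epsilon$. We use throughout that $y(1-y)^m\le1/(2m)$ for
$y\in[0,1]$. Let $E=\{z\in c:o(z)\ne c\}$ if $c\in\cS$, and $E=c$ otherwise, so
that $|E|\le d$. Put $\mu=P(c\setminus U)$ and $a=P(E\setminus U)$. By
Proposition~\ref{proposition:unseen}(b), $\Exp[a]\le2\epsilon$. The output is
$c$ if $|U|>d$, and also if $x$ exists and $x\notin E$. Two cases remain.

\emph{The point $x$ exists and lies in $E$.}
Given $U$, this has probability at most $\min\{a/\mu,2ma\}$. The false negatives
have mass at most $\mu$. If $\nu=P(o(x)\setminus c)$, the false positives have
expected mass $\nu(1-\nu)^m\le1/(2m)$. So this case contributes at most
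$2\Exp[a]\le4\epsilon$.

\emph{The point $x$ does not exist.}
The contribution is $\Gamma=\Exp[\indicator{|U|\le d}\,\mu(1-\mu)^{2m}]$, and we
show that $\Gamma\le6\epsilon$. If $c\notin\cS$, then $\mu=a$ and we are done.
Otherwise let $H$ consist of $d$ heaviest points of $c$. Let
$\rho=P(c\setminus H)$, and let $\theta$ be the largest mass of a point of
$c\setminus H$. Since $c$ and $H$ are concepts,
Proposition~\ref{proposition:unseen}(a) gives $\rho(1-\rho)^m\le2\epsilon$.

Suppose that $\theta>1/(2m)$. Then all points of $H$ have mass above $1/(2m)$.
If $|U|\le d$, then $U=H$ or $U$ misses a point of $H$. Hence
$$
\Gamma\le\rho(1-\rho)^m+\frac1{2m}\sum_{z\in H}(1-P(z))^m
\le2\epsilon+\sum_{z\in H}P(z)(1-P(z))^m\le4\epsilon \; .
$$

Suppose that $\theta\le1/(2m)$. We have
$\Gamma\le\Exp[\indicator{\text{the second part misses $c\setminus U$}}\,\mu(1-\mu)^m]$.
The event that the second part misses $c\setminus H$ contributes at most
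$$
(1-\rho)^m\Exp[\mu]\le\rho(1-\rho)^m+\Exp[P(H\setminus U)]\le4\epsilon \; .
$$
Outside this event, the first point of the second part in $c\setminus H$ must
lie in $U$. That has probability at most $m\theta$, and so contributes at most
$\theta/2\le\theta(1-\theta)^m\le2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:indistinguishable}]
Let $t=d/2$ and let $N$ be large. Put $q=\ln^4N$ and $\gamma=1/\ln N$. On a
domain $\X$ of $N$ points, let $\cS$ consist of $N^t$ independent random sets,
each of which contains each point independently with probability $q/N$. An
\emph{incidence} is a pair $(x,S)$ with $x\in S\in\cS$. Say that a set
$h\subseteq\X$ \emph{favors} $S$ if $|S\cap h|>q(|h|/N+\gamma)$. For every fixed
$r$, the following hold with probability $1-o(1)$ as $N\to\infty$.
\begin{enumerate}
\item[(i)] Every $S\in\cS$ has between $(1-\gamma)q$ and $(1+\gamma)q$ points.
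\item[(ii)] Every $h\subseteq\X$ favors fewer than $N$ members of $\cS$.
\item[(iii)] If $k\le r$ incidences involve $a$ points and $j$ sets, then $k\le a+tj$.
\end{enumerate}
Indeed, by the Chernoff bound, a given set violates (i) with probability at most
$2e^{-\ln^2N/3}$, and it is favored by a given $h$ with probability at most
$e^{-\ln^2N/3}$. This gives (i), and it shows that (ii) fails with probability
at most $2^NN^{tN}e^{-N\ln^2N/3}=o(1)$. For given $a,j,k$ with $k>a+tj$, the
expected number of violations of (iii) is at most
$r^{2r}N^{a+tj}(q/N)^k\le r^{2r}q^r/N=o(1)$.

For each large $N$, fix a family that satisfies (i)--(iii) with $r=r_N$, where
$r_N\to\infty$. Two sets with $2t+1$ common points would violate (iii). So,
after adding all sets of at most $d$ points, we obtain a $d$-paving class. There
are countably many sentences, so we can pass to a subsequence $C_1,C_2,\dots$
along which every sentence has an eventually constant truth value. By the
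compactness and L\"owenheim-Skolem theorems, the eventually true sentences have
a countable model $C_\infty$. Distinct concepts of this model have distinct sets
of members, since that is a first-order statement. Thus $C_\infty$ is a concept
class, and (c) holds.

We turn to (b). Being $d$-paving is a first-order property, and so is (iii) for
each $r$. Hence $C_\infty$ is $d$-paving and satisfies (iii) for all $r$. Give
each point one slot and each large set $t$ slots. Join each incidence $(x,S)$ to
the $t+1$ slots of $x$ and $S$. Then (iii) is Hall's condition for this
bipartite graph. Each incidence has finitely many neighbors, so the incidences
can be matched to distinct slots \citep{Hall48}. Put $o(x)=S$ if $(x,S)$ is
matched to the slot of $x$, and $o(x)=\emptyset$ if that slot is unused. This is
an owner map, and Lemma~\ref{lemma:owner} gives (b).

It remains to prove (a). For $S\in\cS$, let $P_S$ be the average of the uniform
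distributions on $S$ and on $\X$. An algorithm that knows $P_S$ outputs $S$ if
its first example in $S$ exists and is positive, and outputs $\emptyset$
otherwise. On the target $S$, its expected error with $m$ examples is at most
$2^{-m}$. Any other target has at most $d$ points in $S$ and at most $2q$ points
in all, so the expected error is $o(1)$. Hence
$m^*(C_i,P_S,\epsilon)\le\lceil\log_2(1/\epsilon)\rceil$ for large $i$.

Now give $m=t-2$ examples to an algorithm that does not know $S$. For fixed coin
tosses it has at most $(2N)^m$ possible outputs. By (ii), together they favor at
most $N(2N)^m=o(N^t)$ members of $\cS$. If $h$ does not favor $S$, then
$$
d_{P_S}(h,S)\ge\frac12\left(1-\frac{|h|/N+\gamma}{1-\gamma}\right)+\frac{|h|-2q}{2N}=\frac12-o(1) \; .
$$
Averaging over $S$ and the coin tosses, we find a set $S$ for which the expected
error on the target $S$ under $P_S$ is at least $\frac12-o(1)>\epsilon'$. So the
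algorithm needs at least $t-1$ examples under $P_S$.
\end{proof}

\section{Conclusion and open problems}
\label{section:conclusions}

For networks and for unrestricted circuits, the conjecture of \citet{BLP08} is
close to the truth. These classes are so expressive that the only easy
distributions are those which a supervised algorithm exploits anyway. For
general classes, the gap depends on global structure that no first-order
dimension detects. Several questions remain.

First, we do not know whether the factor $L\log(wL)$ in
Corollary~\ref{corollary:network-gap} is necessary.
Corollary~\ref{corollary:boolean} suggests that the factor $L$ may not be. We
have also not determined the right dependence on $\epsilon$ for distributions
with atoms.

Second, our lower bound uses weights of very different magnitudes. It would be
interesting to find the gap for networks with bounded weights and a margin, and
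in the agnostic model at small excess error.

Finally, the class $C_\infty$ is infinite. We do not know whether a first-order
dimension can determine the gap on finite classes alone. By
Corollary~\ref{corollary:no-dimension}, it could not be determined by the
restrictions to a number of points that is bounded in terms of the VC dimension.

\appendix
\section{Forster's transform}
\label{section:forster}

The following lemma is a one-sided form of the results of \citet{Barthe98} and
\citet{Forster02}. The proof is their variational argument with a regularizing
term.

\begin{lemma}[Forster's transform]
\label{lemma:forster}
Let $\Phi:B\to\R^N$ be $\lambda$-spread with respect to positive weights $\mu$.
There is a positive definite matrix $T$ such that the vectors
$z_x=T\Phi(x)/\|T\Phi(x)\|$ satisfy $\sum_x\mu(x)z_xz_x^\top\preceq2\lambda I$.
\end{lemma}

\begin{proof}
Taking $U=\{0\}$ in the definition shows that no $\Phi(x)$ is zero. For a
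positive definite matrix $M$ with eigenvalues $\theta_1,\dots,\theta_N$, define
$$
\Psi(M)=\sum_x\mu(x)\ln\left(\Phi(x)^\top M\Phi(x)\right)-2\lambda\ln\det M+\tr M \; .
$$
We first show that $\Psi$ attains its minimum. Every $G\subseteq B$ satisfies
$\mu(G)\le\lambda\operatorname{rank}\Phi(G)$. By the description of the matroid
polytope \citep{Edmonds70}, $\mu/\lambda$ is a convex combination of indicator
vectors of sets $G$ for which the vectors $\Phi(x)$, $x\in G$, are linearly
independent. For such a set, let $\Phi_G$ be the matrix with these columns.
Hadamard's inequality and eigenvalue interlacing give
$$
\prod_{x\in G}\Phi(x)^\top M\Phi(x)\ge\det(\Phi_G^\top M\Phi_G)\ge\det(\Phi_G^\top\Phi_G)\prod_{i=1}^N\min\{1,\theta_i\} \; .
$$
Take logarithms and average over $G$. For a constant $K$ that does not depend on
$M$, we obtain
$$
\Psi(M)\ge K+\sum_{i=1}^N\left(\lambda\min\{0,\ln\theta_i\}-2\lambda\ln\theta_i+\theta_i\right) .
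$$
Each summand is bounded below, and it tends to infinity as $\theta_i\to0$ or
$\theta_i\to\infty$. So $\Psi$ has a minimizer $M$. The gradient vanishes there,
that is,
$$
\sum_x\mu(x)\frac{\Phi(x)\Phi(x)^\top}{\Phi(x)^\top M\Phi(x)}=2\lambda M^{-1}-I \; .
$$
Multiplying on both sides by $T=M^{1/2}$ gives
$\sum_x\mu(x)z_xz_x^\top=2\lambda I-M\preceq2\lambda I$.
\end{proof}

\end{document}
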